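# GATED SHARED-QUERY MODELS: SHARP APPROXIMATION EXPONENTS FOR POLYNOMIAL DECODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared-query operator models expand the solutions of many PDEs in one frozen basis of coordinate features. With a linear readout, their accuracy is limited by the Kolmogorov width, which decays slowly when solutions have shocks. We determine how much a polynomial readout gains. Consider any finite intersection of Besov, Sobolev and BV balls on a cube, subject to strict embedding conditions. We give an explicit exponent $r_k$ such that the best degree-$k$ decoder with $n$ coefficients has worst-case $L^p$ error $n^{-r_k}$, up to logarithmic factors. For $p\le2$, this error is attained by a single pointwise product of $k$ expansions in a basis that does not depend on the PDE. For $p>2$, a sum of $O(\log^2n)$ products suffices. For bounded functions of bounded variation in dimension $d\ge2$, the optimal $L^2$ error has exact order $n^{-1/(2(d-1+1/k))}$. These results determine, for such classes, when the lower bound of Buchfink, Glas and Haasdonk for polynomial manifolds has the correct exponent. For problems whose residual loss is equivalent to a squared Sobolev error, near-minimizers of that loss attain the corresponding exponent on a Besov ball without solution data. We do not analyze training dynamics or the size of the networks that produce the coefficients.

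## 1 INTRODUCTION

Operator foundation models reuse one representation across many PDEs. SymOnet (Anonymous, 2027) freezes a basis of query features, adapts the coefficients that act on it, and fine-tunes using only the governing equations. Its approximation theorem shows that some finite shared basis serves a compact family of solution operators. That theorem gives no rate, assumes continuous solutions, and uses a linear readout. The model itself has a gated nonlinear decoder and is applied to dam breaks and compressible flows.

The readout matters for such problems. Linear reconstruction converges slowly for moving discontinuities (Ohlberger & Rave, 2016; Lanthaler et al., 2023). The usual remedies make the basis depend on the input, or use a decoder that mixes all the coefficients, as quadratic manifolds do. This raises a question about the frozen design: how much accuracy can be recovered by multiplying a few channels at each query point, and could a more elaborate decoder of the same degree recover more?

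We answer this question for the classical regularity classes. The competitors are all polynomial decoders of a given degree, including those designed for the class at hand. **Our contributions are the following.**

- **The exponent for every degree.** We determine the polynomial Kolmogorov widths, up to logarithms, of finite intersections of smoothness balls satisfying Assumption 3.1, for all $1\le p\le\infty$. For $p\le2$, the logarithms disappear whenever an explicit one-variable minimization has a unique solution.
- **Optimality of one gate.** For $p\le2$, one product of $k$ channels on a PDE-independent basis matches every degree-$k$ decoder up to logarithms. The coefficients depend continuously on the solution.
- **A new barrier for shocks.** For $BV\cap L^\infty$ in $L^2$ and $d\ge2$, degree $k$ lowers the effective dimension from $d$ to exactly $d-1+1/k$. In two dimensions, the linear rate is $n^{-1/4}$ and the quadratic rate is $n^{-1/3}$. The previously available lower bound for quadratic decoders is $n^{-1/2}$.
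- **Data-free attainment.** Under two-sided residual stability, near-minimizers of the residual loss over $O(\log n)$ gates attain the optimal Sobolev-norm exponent on a Besov ball.

## 2 RELATED WORK

**Nonlinear decoders.** NOMAD (Seidman et al., 2022) and shift-DeepONet (Lanthaler et al., 2023) avoid linear reconstruction. The latter has fast rates for particular finite-parameter families of discontinuous solutions. Hash encodings (Müller et al., 2022) combine shared coordinate features with a small pointwise network. Polynomial decoders are widely used in model reduction (Barnett & Farhat, 2022; Geelen et al., 2023; Bensalah et al., 2025), and Aghili et al. (2026) analyze quadratic ones locally.

The closest work is Buchfink et al. (2023). They introduce polynomial widths $d_{n,k}$, prove
$$d_{\binom{n+k}{k},1}\le d_{n,k}\le d_{n,1},\tag{1}$$
and ask how sharp the lower bound is. To our knowledge, the rates between these two bounds were not known for smoothness classes.

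**Widths and sparse sets.** The case $k=1$ is the classical theory of Kolmogorov widths (Kashin, 1977; Garnaev & Gluskin, 1984), including widths of intersections (Vasil'eva, 2021). Arbitrary continuous decoders lead to manifold widths (DeVore et al., 1989; Siegel, 2024).

The threshold $n\asymp m^{1-1/k}N^{1/k}$ for storing $m$ of $N$ sites appears in bit-probe lower bounds (Buhrman et al., 2000; Radhakrishnan et al., 2000). Low-degree encodings of sparse vectors over finite fields are studied by Gajulapalli et al. (2023). Our lower bound uses the method of counting the dimension of products, due to Shoup & Smolensky (1991) and Radhakrishnan et al. (2000), and makes it robust to $\ell^p$ errors with unrestricted real coefficients. Our upper bound uses partitions governed by a measure (Birman & Solomyak, 1967) and a limiting argument of the kind used for border rank (Bini, 1980). Its new step merges all scales into one product.

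## 3 METHODOLOGY

### 3.1 Problem Setup

Let $Q=[0,1)^d$. A *decoder of degree $k$* is a map $\Gamma(c)=\sum_{|\alpha|\le k}c^\alpha v_\alpha$ from $\mathbb R^n$ to $L^p(Q)$, with arbitrary $v_\alpha\in L^p(Q)$. The *polynomial width* of a class $\mathcal K$ is
$$d_{n,k}(\mathcal K)_p=\inf_\Gamma\ \sup_{f\in\mathcal K}\ \inf_{c\in\mathbb R^n}\|f-\Gamma(c)\|_p .$$

A *smoothness ball* with parameters $(s,\tau)$ is a centered ball of positive radius in one of the following spaces:

- a Besov space $B^s_{\tau,\cdot}(Q)$ with any fine index, $0<\tau\le\infty$ and $s>d(1/\tau-1)_+$;
- a Sobolev space $W^s_\tau(Q)$ with integer $s\ge0$ and $1\le\tau\le\infty$;
- the space $BV(Q)$, for which $s=\tau=1$.

**Assumption 3.1 (Regularity class).** The class $\mathcal K$ is an intersection of finitely many smoothness balls with parameters $(s_\nu,\tau_\nu)$. The exponent $1\le p\le\infty$ and the function
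$$h(x,y)=\max_\nu\Big\{\frac{s_\nu x}{d}-\frac{x-y}{\tau_\nu}\Big\}$$
satisfy $h(1,y)+(1-y)/p>0$ for all $y\in[0,1]$.

For one ball, this is the compact embedding condition $s/d>(1/\tau-1/p)_+$. The function $h$ has a direct meaning: $n^y$ bumps on a grid of $n^x$ cells fit in $\mathcal K$ when their height is a small multiple of $n^{-h(x,y)}$.

### 3.2 Gated Shared-Query Architecture

Fix a query basis $\psi=(\psi_1,\dots,\psi_n)$ with span $V_n$. A model with $R$ *gates* of degree $k$ outputs
$$\widehat u(q)=\sum_{i=1}^R\prod_{l=1}^k g_{i,l}(q),\qquad g_{i,l}(q)=c_{i,l}^\top\psi(q).\tag{2}$$
Only the coefficients $c_{i,l}$ depend on the task and the input. The model is a degree-$k$ decoder in $kRn$ coefficients.

This abstracts two parts of SymOnet. Each output channel of its Galerkin attention is a linear expansion in fixed query features. Its feed-forward blocks use gated GELU units (Shazeer, 2020), and two such units multiply exactly, since $\mathrm{GELU}(a)b-\mathrm{GELU}(-a)b=ab$.

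### 3.3 Theoretical Analysis

Let $\Omega_k=\{(x,y):0\le y\le x,\ x+(k-1)y\ge k\}$, and define
$$r_k=\min_{\Omega_k}\mathcal R,\qquad \mathcal R(x,y)=h(x,y)+\max\Big\{\frac{x-y}{p},\ \frac{k(1-y)}2\Big\}.\tag{3}$$
The minimum exists because $\mathcal R(x,y)\ge\varepsilon_0x$ for some $\varepsilon_0>0$.

For $p\le2$, the first entry of the maximum dominates on $\Omega_k$. Then $\mathcal R$ is homogeneous there, so its minimizers lie on the segment $(x,y)=(\theta+k(1-\theta),\theta)$, $0\le\theta\le1$. Hence
$$r_k=\min_{0\le\theta\le1}\ \max_\nu\Big\{\theta\,\frac{s_\nu}{d}+(1-\theta)\,k\Big(\frac{s_\nu}d-\frac1{\tau_\nu}+\frac1p\Big)\Big\}\qquad(p\le2).\tag{4}$$
Throughout, $c$ and $C$ denote positive constants independent of $n$ and of the function being approximated.

**Theorem 3.2 (Sharp exponents and optimality of gates).** *Under Assumption 3.1, fix integers $k\ge2$ and $\rho>\max_\nu s_\nu$. The following hold for all $n\ge2$.*

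*(i) $d_{n,k}(\mathcal K)_p\ge c\,n^{-r_k}$. This bound also holds for $k=1$.*

*(ii) There is a space $V_n$ of dimension at most $n$, depending only on $n,k,d,\rho$, and there are coefficients in (2), depending continuously on $f\in\mathcal K\subset L^p$, such that*
$$\sup_{f\in\mathcal K}\|f-\widehat u\|_p\le C\,n^{-r_k}(\log n)^C .$$
*One gate suffices if $p\le2$, and $O(\log^2n)$ gates suffice if $p>2$.*

*(iii) If $p\le2$ and the minimum in (4) is attained at a single $\theta$, then one gate achieves error $Cn^{-r_k}$, with $V_n$ depending also on that $\theta$. In this case $d_{n,k}(\mathcal K)_p\asymp n^{-r_k}$.*

The proof is in Appendices A.1–A.5. Both directions rest on one threshold. Each multiplication refines $m$ cells of a mesh by a factor of about $n/m$, so $k$ factors resolve $m$ out of about $m(n/m)^k$ cells. A dimension count shows that no degree-$k$ decoder resolves more.

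Continuity of the coefficients gives a statement about operator families.

**Corollary 3.3 (Family-wise approximation with a rate).** *Under the hypotheses of Theorem 3.2, let $\mathcal E$ be a compact Euclidean set of pairs (task parameter, sampled input), and let $\mathcal G:\mathcal E\to\mathcal K\subset L^p$ be continuous. Then the upper bounds of the theorem hold uniformly for $\mathcal G$, with coefficients produced by a finite one-hidden-layer GELU network whose task dependence lies in its hidden bias. If $p<\infty$ and $0<\delta<1$, then with probability at least $1-\delta$ the query basis can be taken as a linear image of finitely many Gaussian Fourier features.*

The corollary bounds the dimension of the query basis. It does not bound the network width or the number of Fourier features.

## 4 RATES FOR PDE FAMILIES

### 4.1 Main Consequences

**Corollary 4.1 (One smoothness ball).** *For a single ball satisfying Assumption 3.1,*
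$$r_k=\min\{s/d,\ k\,r_1\},$$
*where $r_1$ is the exponent of its Kolmogorov widths. If $p\le2$, $k\ge2$ and $s/d\ne kr_1$, then $d_{n,k}\asymp n^{-r_k}$.*

Thus degree $k$ multiplies the linear exponent by $k$ until it reaches $s/d$. The lower bound in (1) has the correct exponent exactly when $kr_1\le s/d$. The class relevant to shocks behaves differently.

**Corollary 4.2 (Shocks).** *Let $d\ge2$ and $\mathcal K_{\rm sh}=\{f:\|f\|_\infty\le1,\ \mathrm{TV}(f)\le1\}$. For every $k\ge1$,*
$$d_{n,k}(\mathcal K_{\rm sh})_2\asymp n^{-\frac1{2(d-1+1/k)}},$$
*and one gate attains this order. The same basis and gate achieve it for the entropy solutions, at any time, of all periodic scalar conservation laws with $C^1$ flux and initial data of sup norm and total variation at most one. The lower bound already holds for the solutions with a linear flux.*

For this class, (1) gives only $n^{-k/(2d)}$, which is not sharp for any $k\ge2$.

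Table 1: Exponents $r_k$ in $L^2$. In the last row, $\beta=s/d-1/\tau+1/2>0$.

| Class | Linear | Quadratic | Degree $k$ |
|---|---|---|---|
| $BV\cap L^\infty$, $d=1$ | $1/2$ | $1$ | $\min\{1,k/2\}$ |
| $BV\cap L^\infty$, $d=2$ | $1/4$ | $1/3$ | $k/(2k+2)$ |
| $BV\cap L^\infty$, $d=3$ | $1/6$ | $1/5$ | $k/(4k+2)$ |
| One ball, $\tau<2$ | $\beta$ | $\min\{s/d,2\beta\}$ | $\min\{s/d,k\beta\}$ |

### 4.2 Bounded Factors and Data-Free Losses

The factors in Theorem 3.2 can have very different magnitudes. For quadratic readouts on the shock class, this can be avoided at the cost of a logarithm.

**Proposition 4.3 (A gate with bounded factors).** *For $d\ge2$ and $n\ge2$, there is a space $V_n$ of dimension at most $n$ such that every $f\in\mathcal K_{\rm sh}$ has $g_0,g_1,g_2\in V_n$ with*
$$\|f-g_0-g_1g_2\|_2\le C\,n^{-1/(2d-1)}\log n,\qquad \max_i\|g_i\|_\infty\le C .$$

Residual losses require differentiable features, which splines provide.

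**Theorem 4.4 (Data-free attainment).** *Let $t\ge1$ and $k\ge2$ be integers. Let $\mathcal K$ be a ball of $B^s_{\tau,\infty}(Q)$ with $0<\tau\le2$, and suppose $\alpha=(s-t)/d$ exceeds $\gamma=1/\tau-1/2$. Put $r=\min\{\alpha,k(\alpha-\gamma)\}$. For $n\ge2$, there is a space $V_n\subset C^t$ of dimension at most $n$ with the following property. Suppose a problem has solution $u\in\mathcal K$ and a loss satisfying*
$$c\|v-u\|_{H^t}^2\le\mathcal L(v)\le C\|v-u\|_{H^t}^2\qquad(v\in H^t).\tag{5}$$
*Then every model (2) with $R=\lceil k\log_2n\rceil$ gates whose loss is within $\varepsilon_{\rm opt}$ of the infimum over coefficients satisfies*
$$\|\widehat u-u\|_{H^t}\le C\,n^{-r}(\log n)^C+C\sqrt{\varepsilon_{\rm opt}} .$$
*Every degree-$k$ decoder with $n$ coefficients has worst-case $H^t$ error at least $cn^{-r}$ on $\mathcal K$, even when fitted to the exact solution.*

For example, (5) holds with $t=2$ for the Dirichlet Poisson problem on the cube. The loss is the squared $L^2$ equation residual plus the squared boundary residual in the trace norm of $H^2$.

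### 4.3 Discussions

The lower bound permits any basis and any encoder, but it concerns polynomial decoders. Readouts that use normalization or non-polynomial activations may do better. The hard functions for $\mathcal K_{\rm sh}$ contain many small, separated features, so classes with one regular shock surface may have larger exponents. Theorem 4.4 concerns the continuous loss and assumes a near-minimizer. Its hypothesis (5) does not cover strong-form residuals across shocks.

## 5 CONCLUSION

Under Assumption 3.1, the exponent (3) describes polynomial decoding of every degree. A frozen basis with pointwise gates attains it up to logarithms, and one gate is enough for $p\le2$. At a fixed degree, a decoder that mixes all the coefficients therefore has no advantage in exponent on these classes. The exact logarithmic factors when $p>2$, or when (4) has several minimizers, remain open. So does the exponent for a single Lipschitz interface.

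## A DETAILED THEORETICAL ANALYSIS AND PROOFS

Appendix A.1 collects the multiscale facts, and Appendix A.2 proves the lower bound. Appendices A.3–A.5 construct the gates. The remaining sections prove the other statements. For upper bounds, we take $n=2^{dJ}$ with $J$ large and construct spaces of dimension at most $Cn$. Rescaling $n$ changes only the constants.

### A.1 Multiscale Setting

Let $\mathcal D_j$ be the partition of $Q$ into $N_j=2^{dj}$ dyadic cubes. Let $\mathcal S_j$ be the space of piecewise polynomials of degree less than $\rho$ on $\mathcal D_j$. Write $P_j$ for the cubewise orthogonal projection onto $\mathcal S_j$, which is defined on $L^1$, and put $\Delta_j=P_j-P_{j-1}$.

For $I\in\mathcal D_j$, set $c_I(f)=\|\Delta_jf\|_{L^\infty(I)}$. Let $c^*_{j,m}(f)$ be the $m$-th largest of these numbers. Define
$$H(N,m)=\min_\nu N^{-s_\nu/d}(N/m)^{1/\tau_\nu},$$
so that $H(n^x,n^y)=n^{-h(x,y)}$. Fix a nonzero function $\phi\ge0$ in $C_c^\infty((0,1)^d)$, and let $\phi_I$ be its copy rescaled to $I$ with the same height.

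**Lemma A.1 (Coefficients and bumps).** *For $j\ge1$ and $1\le m\le N_j$:*

*(a) $c^*_{j,m}(f)\le C_0H(N_j,m)$ for every $f\in\mathcal K$;*

*(b) $c\,H(N_j,m)\sum_{I\in S}\phi_I\in\mathcal K$ for every $S\subset\mathcal D_j$ with $|S|=m$.*

*Proof.* It suffices to treat one ball. Whitney's estimate (see DeVore & Popov, 1988) gives $f_j\in\mathcal S_j$ with $\|f-f_j\|_\tau\le C2^{-js}$. For $\tau\ge1$, the projections are uniformly bounded on $L^\tau$, so $\|\Delta_jf\|_\tau\le C2^{-js}$.

For $\tau<1$, norm equivalence for polynomials and $\ell^\tau\subset\ell^1$ give
$$\|\Delta_jw\|_\tau\le C(N_{j'}/N_j)^{1/\tau-1}\|w\|_\tau\qquad(w\in\mathcal S_{j'},\ j'\ge j).$$
Apply this to $w=f_{j'}-f_{j'-1}$ and sum the $\tau$-th powers. Since $s>d(1/\tau-1)$, we again obtain $\|\Delta_jf\|_\tau\le C2^{-js}$. In both cases $\|(c_I)\|_{\ell^\tau}\le CN_j^{1/\tau-s/d}$, which proves (a).

The $\rho$-th modulus of smoothness in $L^\tau$ of $\sum_{I\in S}\phi_I$ at step $\eta$ is at most $C(m/N_j)^{1/\tau}\min\{1,(2^j\eta)^\rho\}$. Its Besov norm is therefore at most $C2^{js}(m/N_j)^{1/\tau}$. Its Sobolev and BV norms scale in the same way, which proves (b). □

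Assumption 3.1 gives $H(N,m)(m/N)^{1/p}\le N^{-\varepsilon_0}$. Summing over dyadic ranks $m$ yields
$$\|\Delta_jf\|_p\le C\,jN_j^{-\varepsilon_0}\qquad(f\in\mathcal K).\tag{6}$$
Thus the multiscale series converges in $L^p$, and the closure $X$ of $\mathcal K$ is compact. Both (a) and (6) hold on $X$.

We use three further tools.

**Interpolation.** Given a basis $e_1,\dots,e_L$, the space $\{\sum_aP(a)e_a:\deg P<M\}$ has dimension at most $M$, and any $M$ coordinates of its elements can be prescribed. Hence $\mathcal S_j$ has a subspace $\mathcal S_j[M]$ of dimension at most $CM$ whose elements can be prescribed on any $M$ cubes. There are finitely many sets of cubes. The extension can therefore be chosen with sup norm at most $C_*$ times that of the data, where $C_*$ depends on $j$ and $M$.

**Selection.** Let $\mathcal C_f$, for $f\in X$, be convex subsets of a finite-dimensional space. Suppose that every $f_0$ has a vector belonging to $\mathcal C_f$ for all $f$ near $f_0$. A partition of unity then gives a continuous map $f\mapsto v_f\in\mathcal C_f$.

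**Kashin subspaces** (Kashin, 1977; Garnaev & Gluskin, 1984). For all $M,N\ge1$, there is a subspace $U\subset\mathbb R^N$ of dimension at most $M$ such that
$$\operatorname{dist}_{\ell^\infty}(z,U)\le C\sqrt{\log(eN)/M}\ \|z\|_2\qquad(z\in\mathbb R^N).\tag{7}$$

### A.2 Lower Bound for Polynomial Decoders

**Lemma A.2 (Polynomial maps miss a sparse vector).** *Let $\Gamma:\mathbb R^n\to\mathbb R^N$ be polynomial of degree at most $k$, and let $1\le m\le N$. Put $B=(2e)^k(1+n/m)^k$, and assume $N\ge64e^2Bm$. Then there is a set $S$ of $m$ coordinates such that, for all $w\in\mathbb R^n$ and $1\le p\le\infty$,*
$$\|\Gamma(w)-1_S\|_p\ge c_k\min\{m^{1/p},\ N^{1/p}(m/n)^{k/2}\}.$$

*Proof.* Let $t=\lceil m/2\rceil$. For $z\in\mathbb R^N$, let $Y(z)$ be the vector with coordinates $z_T=\prod_{i\in T}z_i$, indexed by the sets $T$ of size $t$. The map $w\mapsto Y(\Gamma(w))$ is polynomial of degree at most $kt$. Its image therefore lies in a subspace $W$ with
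$$\dim W\le\binom{n+kt}{kt}\le\Big(e\big(1+\tfrac n{kt}\big)\Big)^{kt}\le B^t .$$

Let $\pi_T=\|P_We_T\|_2^2$, where $P_W$ is the orthogonal projection onto $W$. Then $\sum_T\pi_T=\dim W$. A uniformly random $m$-set contains a given $T$ with probability at most $(m/N)^t$. We can therefore fix $S$ with
$$\sum_{T\subset S}\pi_T\le(Bm/N)^t .$$

Let $z=\Gamma(w)$ and $\eta=\|z-1_S\|_p$. We may assume $\eta\le m^{1/p}/4$. Then at most $m/2$ coordinates in $S$ have $|z_i|<1/2$, so some $T\subset S$ satisfies $|z_T|\ge2^{-t}$. Since $Y(z)\in W$, we also have $|z_T|\le\sqrt{\pi_T}\,\|Y(z)\|_2$.

With $b=\min\{p,2\}$,
$$\|Y(z)\|_2\le\|Y(z)\|_b\le\Big(\frac{\|z\|_b^{bt}}{t!}\Big)^{1/b}\le\Big(\frac{2e\|z\|_b}{m^{1/b}}\Big)^t .$$
Combining these bounds and taking $t$-th roots gives
$$\|z\|_b\ge K m^{1/b},\qquad K=\frac1{4e}\sqrt{\frac N{Bm}}\ge2 .$$
Hence $\|z-1_S\|_b\ge Km^{1/b}/2$.

For $p\le2$, this contradicts $\eta\le m^{1/p}/4$. For $p>2$, Hölder's inequality gives $\eta\ge N^{1/p}B^{-1/2}/(8e)$. This is at least $c_kN^{1/p}(m/n)^{k/2}$ if $m\le n$, and at least $c_km^{1/p}$ otherwise. □

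*Proof of Theorem 3.2(i).* Let $(x,y)$ minimize (3). Take $m=\lceil n^y\rceil$, and let $N=N_j$ be the smallest grid size exceeding $C_1n^x$. Since $x-y\ge\max\{0,k(1-y)\}$, the hypothesis of Lemma A.2 holds when $C_1$ is large.

Let $\Lambda_I(g)=\int_Ig\big/\int_I\phi_I$. These functionals send $\sum_{I\in S}\phi_I$ to $1_S$, and $\|(\Lambda_Ig)_I\|_{\ell^p}\le CN^{1/p}\|g\|_p$. Compose a given decoder with them, and divide by the height in Lemma A.1(b). Lemma A.2 then produces an element of $\mathcal K$ whose error is at least
$$c\,H(N,m)\min\{(m/N)^{1/p},(m/n)^{k/2}\}\ge c\,n^{-r_k}.\qquad\square$$

### A.3 Mesh Refinement by Multiplication

Fix a real number $i_*\in[0,J]$, and define
$$\ell(l,i)=J+(l-1)i,\qquad\kappa_i=(8+|i-i_*|)^2,\qquad\delta_i=\kappa_i2^{di}/n .$$
Then $\sum_i\kappa_i^{-1}\le1$ and $\delta_{i+1}\ge\frac32\delta_i$.

For a finite measure $\mu$ and $1\le l\le k$, let $\mathcal F_l(\mu)$ be the span of $\mathcal S_{\ell(l,k)}$ and all spaces
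$$1_I\,\mathcal S_{\ell(l,i)}\quad\text{with}\quad k<i\le J,\quad I\in\mathcal D_{\ell(l,i)},\quad\mu(I)\ge\delta_i .$$
This is a space of piecewise polynomials on a mesh that is fine where $\mu$ concentrates.

With $M_0=k2^{dk}$, the query space is
$$V=\mathcal S_{\ell(k,k)}+\sum_{l=1}^{k-1}\ \sum_{i=k+1}^J\mathcal S_{\ell(l+1,i)}\big[\lceil2^kM_0\,n/\kappa_i\rceil\big].$$
It does not depend on $\mu$, and $\dim V\le Cn$. Let $\sigma$ be the continuous ramp that equals $0$ on $[0,2/3]$, is affine on $[2/3,1]$, and equals $1$ on $[1,\infty)$.

**Proposition A.3 (One product resolves all scales).** *Let $1\le l\le k$. For $f\in X$, let $\mu_f$ be a measure of mass at most $2^{k-l}M_0$, and let $F_f\in\mathcal F_l(\mu_f)$. Assume that each $\mu_f(I)$ is continuous in $f$, and that $f\mapsto F_f$ is continuous into $L^\infty$. Then, for every $\varepsilon>0$, there are continuous maps $g_1,\dots,g_l:X\to V$ with $\|F_f-g_1\cdots g_l\|_\infty<\varepsilon$ for all $f$.*

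*Proof.* For $l=1$, we have $\mathcal F_1(\mu)=\mathcal S_J\subset V$. Assume the statement for $l$, and let $F\in\mathcal F_{l+1}(\mu)$ with $\mu(Q)\le2^{k-l-1}M_0$. We suppress the subscript $f$.

*Step 1: the gating factor.* Set $w_k=1$, $w_{J+1}=0$, and
$$w_i=\sum_{I\in\mathcal D_{\ell(l,i)}}\sigma\big(\mu(I)/\delta_i\big)1_I\qquad(k<i\le J).$$
If $w_{i+1}>0$ on a cube, that cube has mass greater than $\frac23\delta_{i+1}\ge\delta_i$, so $w_i=1$ on it. Consequently, the sets
$$Q_i=\{w_i=1,\ w_{i+1}<1\},\qquad k\le i\le J,$$
partition $Q$. For a constant $\Lambda\ge2$, define
$$G=\sum_{i=k}^J\Lambda^iw_i .$$
Then $G\in\mathcal F_l(2\mu)$, and $G$ is continuous in $f$. Moreover,
$$G\ge\Lambda^i\ \text{ on }Q_i,\qquad G\le2\Lambda^{i-1}\ \text{ on }\{w_i=0\}.\tag{8}$$

*Step 2: the local quotients.* We claim that $u_i=1_{Q_i}F/G$ belongs to $\mathcal S_{\ell(l+1,i)}$.

The set $Q_i$ is a union of cubes of level $\ell(l,i+1)$. On each of them $G$ is constant, because $w_{i'}=1$ for $i'\le i$ and $w_{i'}=0$ for $i'\ge i+2$. Also $\ell(l,i+1)\le\ell(l+1,i)$, since $l-1\le i$.

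A generator of $\mathcal F_{l+1}(\mu)$ with index $i'>i$ is supported on a cube of mass at least $\delta_{i'}$. On that cube $w_{i'}=1$, hence $w_{i+1}=1$, so the generator vanishes on $Q_i$. All other generators belong to $\mathcal S_{\ell(l+1,i)}$. This proves the claim. By (8), $\|u_i\|_\infty\le\Lambda^{-i}\|F\|_\infty$.

*Step 3: the value factor.* Take $v_k=u_k\in V$. For $i>k$, the set $\{w_i>0\}$ consists of at most $\frac32\mu(Q)/\delta_i$ cubes of level $\ell(l,i)$. It therefore consists of at most $2^kM_0n/\kappa_i$ cubes of level $\ell(l+1,i)$.

Interpolation gives $v_i\in V$ that equals $u_i$ on this set and satisfies $\|v_i\|_\infty\le C_*\Lambda^{-i}\|F\|_\infty$. Here $C_*$ is independent of $f$ and $\Lambda$. On $\{w_i>0\}$, we have $Gv_i=1_{Q_i}F$ exactly. Elsewhere $1_{Q_i}=0$, and (8) gives $|Gv_i|\le2C_*\|F\|_\infty/\Lambda$. Summing over $i$,
$$\Big\|G\sum_iv_i-F\Big\|_\infty\le\frac{2JC_*\|F\|_\infty}{\Lambda}.$$

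*Step 4: induction.* Choose $\Lambda$ so that the last bound is less than $\varepsilon/2$ for all $f\in X$. Selection, applied to the convex sets $\{v\in V:\|G_fv-F_f\|_\infty<\varepsilon/2\}$, gives a continuous map $g_{l+1}$. Apply the induction hypothesis to $G_f\in\mathcal F_l(2\mu_f)$ with tolerance $\varepsilon/(2+2\max_f\|g_{l+1}\|_\infty)$. □

### A.4 Proof of Theorem 3.2 for $p\le2$

*The resolved part.* For $\ell(k,k)<j\le kJ$, put
$$i(j)=\Big\lceil\frac{j-J}{k-1}\Big\rceil,\qquad M_j=\Big\lfloor\frac1{\kappa_{i(j)}\delta_{i(j)}}\Big\rfloor,\qquad\lambda_j=C_0H(N_j,M_j+1).$$
Then $k<i(j)\le J$ and $0\le\ell(k,i(j))-j\le k-2$. Summing over these levels $j$, define
$$F_f=P_{\ell(k,k)}f+\sum_j\sum_{I\in\mathcal D_j}\sigma\Big(\frac{c_I}{3\lambda_j}\Big)1_I\Delta_jf,$$
$$\mu_f=2^{dk}\sum_j\delta_{i(j)}\sum_{I\in\mathcal D_j}\sigma\Big(\frac{c_I}{2\lambda_j}\Big)\mathrm{Unif}_I ,$$
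where $\mathrm{Unif}_I$ is the uniform probability measure on $I$. Both depend continuously on $f$.

By Lemma A.1(a), at most $M_j$ cubes of level $j$ contribute to $\mu_f$. Each $i$ arises from $k-1$ levels, so $\mu_f(Q)\le M_0$.

If $I$ contributes to $F_f$, then $c_I>2\lambda_j$, so its ramp weight in $\mu_f$ is one. Each of its subcubes of level $\ell(k,i(j))$ then has mass at least $\delta_{i(j)}$. Thus $F_f\in\mathcal F_k(\mu_f)$. By Proposition A.3, one gate approximates $F_f$ to arbitrary accuracy, with continuous coefficients.

*The remainder.* Set $M_j=0$ for $j>kJ$. We have $f-F_f=\sum_{j>\ell(k,k)}z_j$ with $z_j\in\mathcal S_j$. The sup norm of $z_j$ on a cube $I$ is at most $\min\{c_I,\,3C_0H(N_j,M_j+1)\}$.

For integers $a\ge0$, let $m_{j,a}=2^a(M_j+1)$. Set $\lambda_{j,a}=3C_0H(N_j,m_{j,a})$ if $m_{j,a}\le N_j$, and $\lambda_{j,a}=0$ otherwise. Let $\mathrm{clip}_\lambda$ multiply the polynomial on each cube by the largest factor in $[0,1]$ that makes its sup norm at most $\lambda$. Then
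$$z_j=\sum_{a:\,m_{j,a}\le N_j}z_{j,a},\qquad z_{j,a}=\mathrm{clip}_{\lambda_{j,a}}z_j-\mathrm{clip}_{\lambda_{j,a+1}}z_j .$$
Each layer $z_{j,a}$ is continuous in $f$ and bounded by $\lambda_{j,a}$. By Lemma A.1(a), it is supported on at most $2m_{j,a}$ cubes. Therefore
$$\|z_{j,a}\|_p\le C\,H(N_j,m_{j,a})\,(m_{j,a}/N_j)^{1/p}.\tag{9}$$

Put $b_j=2^d\kappa_{i(j)}^2$ for $j\le kJ$, and $b_j=1$ for $j>kJ$. Define $(x,y)$ by
$$(n^x,n^y)=(b_jN_j,\ b_jm_{j,a}).$$
We claim that $(x,y)\in\Omega_k$. For $j>kJ$, this follows from $N_j>n^k$. For $j\le kJ$ and $i=i(j)$, it follows from $N_j\ge n2^{d(k-1)(i-1)}$ and $b_jm_{j,a}\ge n2^{-d(i-1)}$.

Multiplying both arguments of $H$ by $b_j$ decreases it by a factor of at most $b_j^{\rho/d}$. For $p\le2$, (9) therefore gives
$$\|z_{j,a}\|_p\le C\,b_j^{\rho/d}\,n^{-\mathcal R(x,y)}.\tag{10}$$

*Part (ii).* Take $i_*=0$, so that $V$ is independent of the class and $b_j\le CJ^4$. By (6), the levels $j>C_2J$ contribute at most $Cn^{-r_k}$ when $C_2$ is large. The other levels contain $O(J^2)$ layers. By (10), each contributes at most $CJ^Cn^{-r_k}$.

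*Part (iii).* Let $(x_*,y_*)$ be the unique minimizer of (3), and take $i_*=(1-y_*)J$. Then $x_*J=J+(k-1)i_*$. A convex piecewise linear function on a polyhedron grows at least linearly away from a unique minimizer, so
$$\mathcal R(x,y)\ge r_k+c\,(|x-x_*|+|y-y_*|)\qquad\text{on }\Omega_k .$$
Let $D_{j,a}=|dj-x_*dJ|+|\log_2m_{j,a}-y_*dJ|$. Then $b_j\le C(1+D_{j,a})^4$, and (10) yields
$$\|z_{j,a}\|_p\le C\,n^{-r_k}(1+D_{j,a})^C\,2^{-cD_{j,a}}.$$
For fixed $j$, the numbers $\log_2m_{j,a}$ are spaced by one. The sum over $(j,a)$ is therefore at most $Cn^{-r_k}$. One gate has $k\dim V\le Cn$ coefficients, so part (i) gives the matching order. □

### A.5 Proof of Theorem 3.2 for $p>2$

Keep the resolved part and the layers from Appendix A.4, with $i_*=0$. We approximate the layers by further gates.

For each $j\le J^2$, choose $U\subset\mathbb R^{N_j}$ as in (7), with $M=\lceil n/J^2\rceil$. The factor in (7) is at most $\zeta=CJ^2n^{-1/2}$.

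Suppose $z\in\mathbb R^{N_j}$ is supported on a set $S$ with $\zeta\sqrt{|S|}\le1/2$. Approximate $z$ from $U$, restrict the error to $S$, approximate that restriction, and repeat. The $\ell^2$ norms of the successive restrictions decrease by at least a factor of two. The sum of the approximants therefore equals $z$ on $S$ and is at most $2\zeta\|z\|_2$ elsewhere.

Apply this to each local polynomial coefficient. We obtain $U_j\subset\mathcal S_j$, of dimension at most $CM$, with the following property when $\zeta\sqrt{2m}\le1/2$. Every $z\in\mathcal S_j$ supported on a set of at most $2m$ cubes has an interpolant in $U_j$ on that set, bounded elsewhere by $C\zeta\sqrt m\,\|z\|_\infty$. Add all the spaces $U_j$ to $V$. The dimension remains at most $Cn$.

Consider a layer $z=z_{j,a}$ with $j\le C_2J\le J^2$. Write $m=m_{j,a}$ and $\lambda=\lambda_{j,a}$, and suppose $\zeta\sqrt{2m}\le1/2$. Let $u$ equal $\|z\|_{L^\infty(I)}^{1/k}$ on each cube $I$. Let $u'=z/u^{k-1}$, with $u'=0$ where $u=0$. Then $u,u'\in\mathcal S_j$ are continuous in $f$, and
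$$u^{k-1}u'=z,\qquad|u'|\le u\le\lambda^{1/k}.$$

Put $\eta=C\zeta\sqrt m\,\lambda^{1/k}$, and fix $0<\varepsilon\le\eta$. We seek $g,g'\in U_j$ whose sup-norm errors from $u,u'$ are less than $2\eta$ everywhere, and less than $\varepsilon$ on the cubes where $u\ge\eta$. These conditions are convex. The interpolants at $f_0$ satisfy them for all nearby $f$, because a cube with $u(f)\ge\eta$ then lies in the support of $u(f_0)$. Selection gives continuous $g$ and $g'$.

Where $u<\eta$, we have $|g^{k-1}g'-z|\le(3^k+1)\eta^k$. Elsewhere the error tends to zero uniformly with $\varepsilon$. For small $\varepsilon$, therefore,
$$\|g^{k-1}g'-z\|_\infty\le C\lambda(\zeta^2m)^{k/2}\le CJ^{2k}H(N_j,m)(m/n)^{k/2}.\tag{11}$$
If instead $\zeta\sqrt{2m}>1/2$, the zero function satisfies the same bound.

For each layer, use this gate or zero, according to which of the bounds (11) and (9) is smaller. This choice does not depend on $f$. The rescaling by $b_j$ from Appendix A.4 bounds the resulting $L^p$ error by $CJ^Cn^{-\mathcal R(x,y)}\le CJ^Cn^{-r_k}$. There are $O(J^2)$ such layers, and (6) controls the remaining levels. □

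### A.6 Proofs of the Corollaries

*Corollary 3.3.* Composing the coefficient map with $\mathcal G$ gives a continuous function on $\mathcal E$. A one-hidden-layer GELU network approximates it uniformly (Leshno et al., 1993). The task parameter enters that network through the hidden bias.

The coefficients are bounded on $\mathcal E$. By Hölder's inequality, the output (2) is continuous into $L^p$ under perturbations of the coefficients and $L^{kp}$ perturbations of the basis. For $p<\infty$, first replace the basis functions by nearby continuous functions on $[0,1]^d$. Then apply Lemma A.3 of Anonymous (2027). It states that, with enough Gaussian frequencies and with probability at least $1-\delta$, a linear image of the Fourier features approximates a given continuous vector function uniformly to a prescribed tolerance. □

*Corollary 4.1.* Put $\alpha=s/d$. For $y\ge1$,
$$\mathcal R=\alpha y+(x-y)(\alpha-1/\tau+1/p)\ge\alpha,$$
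with equality at $(1,1)$. For $y<1$, write $x-y=k(1-y)v$ with $v\ge1$. Minimizing over $v$ gives $\alpha y+k(1-y)\beta$, where
$$\beta=\min_{v\ge1}\big\{(\alpha-1/\tau)v+\max\{v/p,1/2\}\big\}>0 .$$
Thus $r_k=\min\{\alpha,k\beta\}=\min\{\alpha,kr_1\}$. Evaluating $\beta$ shows that $r_1=\min\{\alpha,\beta\}$ is the classical Kolmogorov exponent. For $p\le2$ and $k\ge2$, the affine function in (4) is constant only when $\alpha=kr_1$. □

*Corollary 4.2.* The class $\mathcal K_{\rm sh}$ lies between two intersections of an $L^\infty$ ball and a BV ball. These satisfy Assumption 3.1, because $h(1,y)+(1-y)/2\ge1/(2d)$. The two affine functions in (4) are
$$(1-\theta)\frac k2\qquad\text{and}\qquad\frac\theta d+(1-\theta)k\Big(\frac1d-\frac12\Big).$$
For $d\ge2$, the first is strictly decreasing and the second is strictly increasing. They cross at $1-\theta=1/(k(d-1)+1)$. This is the unique minimizer, and it gives the stated exponent. Theorem 3.2(i) and (iii) apply for $k\ge2$. For $k=1$, cell averages give the upper bound.

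Entropy solutions increase neither the sup norm nor the total variation (Kruzhkov, 1970), so they remain in $\mathcal K_{\rm sh}$. For a linear flux, the solution operator is a translation. Its range then contains the bump functions used in Appendix A.2, up to a constant factor. □

### A.7 Proof of Proposition 4.3

In this section, $P_j$ denotes cell averaging and $\mathcal S_j$ consists of piecewise constants. Let $L=\lceil2dJ/(2d-1)\rceil$, $g_0=P_Jf$, and $z=P_Lf-P_Jf$. The Poincaré inequality and the bound $\|f\|_\infty\le1$ give
$$\|f-P_Lf\|_2\le C2^{-L/2}\le Cn^{-1/(2d-1)},\qquad\|z\|_1\le C2^{-J}.$$
Also $\|z\|_\infty\le2$ and $\mathrm{TV}(z)\le C$.

Write $z=y_1y_2$, with $y_1=|z|^{1/2}$ and $y_2=\operatorname{sgn}(z)|z|^{1/2}$. Each factor $y$ belongs to $\mathcal S_L$ and satisfies $|y(q)-y(q')|^2\le2|z(q)-z(q')|$. Integrating over pairs of points in each cube gives
$$\|y-P_jy\|_2^2\le2\|z-P_jz\|_1\le C2^{-j}.$$
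The vector of cell values of $\Delta_jy$ therefore has $\ell^2$ norm at most $C2^{j(d-1)/2}$.

Let $V$ be the sum of $\mathcal S_J$ and, for $J<j\le L$, a subspace of $\mathcal S_j$ satisfying (7) with $M=\lceil n/(1+L-j)^2\rceil$. Then $\dim V\le Cn$. Each $y_i$ has an approximant $g_i\in V$ with sup-norm error at most
$$\eta=C\sqrt{\frac{\log n}n}\sum_{J<j\le L}(1+L-j)2^{j(d-1)/2}\le C\sqrt{\log n}\ n^{-\frac1{2(2d-1)}}.$$
Thus $\|g_i\|_\infty\le C$. Finally, $\|y_i\|_2\le Cn^{-1/(2d)}$, and so
$$\|z-g_1g_2\|_2\le\eta\|y_1\|_2+\eta\|y_2\|_2+\eta^2\le Cn^{-1/(2d-1)}\log n.\qquad\square$$

### A.8 Proof of Theorem 4.4

Let $\Sigma_j$ be the space of tensor-product splines of order $\rho>s+1$ on $\mathcal D_j$. These spaces are nested and contained in $C^t$. Their B-spline bases form partitions of unity.

By DeVore & Popov (1988), each $u\in\mathcal K$ has a decomposition $u=\sum_ju_j$, with $u_j\in\Sigma_j$, whose B-spline coefficients $b^{(j)}$ satisfy $\|b^{(j)}\|_{\ell^\tau}\le CN_j^{1/\tau-s/d}$. A spline in $\Sigma_j$ with coefficients $b$ has $H^t$ norm at most $CN_j^{t/d-1/2}\|b\|_2$.

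*Truncation.* Use $i(j)$ and $M_j$ from Appendix A.4, with $i_*=0$, and put $\beta=\alpha-\gamma$. Retain all levels up to $\ell(k,k)$, and retain the $M_j$ largest coefficients at each later level.

The discarded coefficients have $\ell^2$ norm at most $(M_j+1)^{-\gamma}\|b^{(j)}\|_{\ell^\tau}$. For $j\le kJ$ and $i=i(j)$, the $H^t$ error at level $j$ is therefore at most
$$CN_j^{-\beta}(M_j+1)^{-\gamma}\le C\kappa_i^{2\gamma}\,n^{-\alpha}\,2^{di(\alpha-k\beta)}\le CJ^{4\gamma}n^{-r}.$$
The levels $j>kJ$ contribute at most $Cn^{-k\beta}$.

*Exact factorization.* Fix a level $\ell(k,k)<j\le kJ$, put $i=i(j)$, and call its retained part $\chi_k$. Then $\chi_k\in\Sigma_{\ell(k,i)}$, and its support is covered by $CM_j$ cubes of that level.

For $l=k-1,\dots,1$, let $\chi_l$ be the sum of the B-splines of level $\ell(l,i)$ that do not vanish identically on the support of $\chi_{l+1}$. Then $\chi_l=1$ on that support. The support of $\chi_l$ is again covered by $CM_j$ cubes of level $\ell(l,i)$.

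At most $CM_j2^{di}\le Cn/\kappa_i^2$ B-splines of level $\ell(l+1,i)$ are nonzero on the support of $\chi_l$. Apply the interpolation construction of Appendix A.1 to the B-spline basis. It gives a fixed subspace of dimension at most $\lceil Cn/\kappa_i^2\rceil$ that contains a function $g_{l+1}$ equal to $\chi_{l+1}$ on this support. Hence $\chi_lg_{l+1}=\chi_{l+1}$. With $g_1=\chi_1\in\Sigma_J$, we obtain
$$g_1g_2\cdots g_k=\chi_k .$$

Let $V$ be the sum of these subspaces and $\Sigma_{\ell(k,k)}$. Then $\dim V\le Cn$. The coarse levels use one further gate, with $k-1$ factors equal to one. At most $kJ$ gates thus achieve $H^t$ error $CJ^Cn^{-r}$. For a near-minimizer $\widehat u$, (5) gives
$$c\|\widehat u-u\|_{H^t}^2\le\mathcal L(\widehat u)\le CJ^{C}n^{-2r}+\varepsilon_{\rm opt}.$$

*Lower bound.* Repeat the proof in Appendix A.2 with $p=2$ and the functionals
$$\Lambda_I(g)=\frac{\langle\partial_1^tg,\ \partial_1^t\phi_I\rangle}{\|\partial_1^t\phi_I\|_2^2}.$$
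They send $\sum_{I\in S}\phi_I$ to $1_S$. Bessel's inequality gives $\|(\Lambda_Ig)_I\|_2\le CN^{1/2-t/d}\|g\|_{H^t}$. Whenever the hypothesis of Lemma A.2 holds, the worst-case error is therefore at least $cN^{-\alpha}(N/m)^\gamma$. The choice $m=1$, $N\asymp n^k$ gives $cn^{-k\beta}$. The choice $m=n$, $N\asymp n$ gives $cn^{-\alpha}$. □
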